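# The Strength of Compact Mixed Integer Linear Programming Formulations for Probabilistic Covering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study covering constraints $Av\ge\xi$, $v\ge0$, with nonnegative data, that may fail in $k$ of $S$ equally likely scenarios. Among polynomial-size formulations that do not depend on the objective, the best worst-case ratio of optimal value to LP bound, over nonnegative costs, is $\sqrt k$ up to a factor $O(\log^2S)$. The main step is an unconditional lower bound: for $S\ge k+\sqrt k$, an explicit instance has ratio $\Omega(\sqrt k/\log^2R)$ in every formulation with at most $R$ inequalities, where $R\ge k$. When $A$ is the identity, a polynomial-size formulation with ratio $O(k^{1/3}\log k)$ exists, while convexifying all groups of $r\le k$ rows gives worst-case ratio $k/r$ up to a logarithmic factor.

*Keywords:* Probabilistic Constraints, Extended Formulations, Integrality Gaps, Lower Bounds

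## 1. Introduction

We ask how good the Linear Programming (LP) bound of a small Mixed Integer Linear Programming (MILP) formulation of a probabilistic constraint can be. Let $\xi$ be uniformly distributed on the scenarios $\xi^1,\ldots,\xi^S\in\mathbb R^d_+$, let $\delta\in(0,1)$ and suppose that $k:=\lfloor\delta S\rfloor\ge1$. The set $Q:=\{x:\mathbb P(x\ge\xi)\ge1-\delta\}$ consists of the points that violate at most $k$ scenarios. It enters a covering model through a matrix $A\in\mathbb R^{d\times n}_+$:
$$\mathrm{IP}(c):=\min\{c^\top v: v\in X\},\qquad X:=\{v\in\mathbb R^n_+:Av\in Q\}.$$
We assume that each scenario can be satisfied by some $v\ge 0$. The *Big-M* formulation [20] is
$$v\ge0,\qquad \sum_{s=1}^S z_s\le k,\qquad z\in\{0,1\}^S,\qquad Av\ge(1-z_s)\xi^s\quad\forall s. \tag{1}$$

The LP relaxation of any formulation of $X$ is a linear system, in $v$ and auxiliary variables, whose projection contains $X$. Its *size* is its number of inequalities. It may depend arbitrarily on $A$, $k$ and the scenarios, but not on $c$. Its *gap* is the least $\alpha$ such that $\mathrm{IP}(c)\le\alpha\,\mathrm{LP}(c)$ for all $c\ge0$, where $\mathrm{LP}(c)$ is its optimal value.

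Many ways to strengthen (1) are known, including mixing inequalities and single-row extended formulations [10, 12, 13], formulations derived from duality [1], quantile cuts [22] and intersection cuts [15]. Vielma, Ahmed and Nemhauser [21] convexify groups of rows and obtain a hierarchy that ends at the convex hull. They ask whether overlapping groups give a theoretical advantage. The best published guarantee that we know for a compact formulation is still the gap $k+1$ of (1) (see [2]).

Our main contribution is to determine what polynomial size can achieve, up to logarithmic factors. For $S\ge k+\sqrt k$ we give an explicit instance, of size polynomial in $S$, on which every formulation of size at most $R$, with $R\ge k$, has gap $\Omega(\sqrt k/\log^2R)$. Thus, for fixed $\varepsilon>0$, gap $k^{1/2-\varepsilon}$ requires size $\exp(\Omega(k^{\varepsilon/2}))$. No complexity assumption is used. A short argument, based on a construction of Fiorini, Huynh and Weltge [8], gives a polynomial-size formulation with gap at most $2\sqrt k+1$.

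We also treat the case $A=I$, in which the task is to approximate $\operatorname{conv}(Q)$. Here a polynomial-size formulation with gap $O(k^{1/3}\log k)$ exists. In contrast, partitions of the rows into two or more groups have worst-case gap $\Omega(k)$. Allowing all overlaps among groups of $r\le k$ rows improves this to $k/r$, up to a logarithmic factor, which answers the question of [21] in the worst case.

Lower bounds for arbitrary approximate LP formulations go back to [5, 6], which build on [23]. Polynomial factors are known for cliques [5], and constant factors for constraint satisfaction and related problems [6, 11, 17]. For the closely related Minimum $p$-Union problem, [7] gives gaps for the Sherali–Adams hierarchy. None of these results yields the exponent $1/2$ here, which requires handling arbitrary functions of the satisfied scenarios with almost no increase in their number.

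Section 2 presents the new formulations and compares them with those of [21]. Section 3 proves the lower bound. We write $[m]:=\{1,\ldots,m\}$, $\mathbf 1[\cdot]$ for an indicator, and $a^-:=\max\{-a,0\}$.

## 2. New Formulations

Both formulations use the sorting networks of [3]. These sort $S$ inputs with two-input comparators in depth $O(\log S)$, and can be built in polynomial time.

On binary inputs a comparator computes an AND and an OR. Unfolding the circuit behind one output wire therefore gives a tree of AND and OR gates with $S^{O(1)}$ nodes. Each leaf $\nu$ is labeled by a scenario $s(\nu)$, and the root is true exactly when at least $S-k$ scenarios are true. Following [8], we attach variables $(v^\nu,\lambda^\nu)\in\mathbb R^{n+1}_+$ to each node $\nu$ and, writing $\nu',\nu''$ for its children, impose
$$\begin{aligned}
(v^\nu,\lambda^\nu)&=(v,1)&&\text{at the root},\\
(v^\nu,\lambda^\nu)&=(v^{\nu'},\lambda^{\nu'})=(v^{\nu''},\lambda^{\nu''})&&\text{at an AND gate},\\
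(v^\nu,\lambda^\nu)&=(v^{\nu'},\lambda^{\nu'})+(v^{\nu''},\lambda^{\nu''})&&\text{at an OR gate},\\
Av^\nu&\ge\lambda^\nu\xi^{s(\nu)}&&\text{at a leaf}.
\end{aligned}\tag{2}$$
We refer to (1) together with (2) as *Tree*.

The second formulation is for $A=I$, so we write $x$ for $v$. It is built from functions of a set $T\subset[S]$ with $|T|=S-k$, which represents the satisfied scenarios. Let $u_s:=\mathbf 1[s\in T]$, and feed $(u_s)_s$ into the sorting network. A *path function* is specified by a directed path starting at an input $s$, together with values for the two inputs of each comparator on the path. It indicates that $s\in T$ and that these values occur. There are $S^{O(1)}$ path functions, because the depth is logarithmic.

The next statement is a many-path version of the tracing argument used for knapsack cover inequalities in [4].

**Proposition 1.** *For every $B\subset[S]$ with $q:=S-k-|B|>0$ there is a map $T\mapsto T'\subset T\setminus B$ with $|T'|=q$ such that, for $u'_s:=\mathbf 1[s\in T']$, both $u'_s$ and $u_s-u'_s$ are sums of path functions.*

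*Proof.* Run the network on $T$ and on $B$. Mark the wires that carry $1$ for $T$ and $0$ for $B$. Exactly $q$ outputs of the network are marked.

If the minimum output of a comparator is marked, both inputs carry $1$ for $T$, so some input is marked. If the maximum output is marked, both inputs carry $0$ for $B$, so again some input is marked. If both outputs are marked, so are both inputs. For each pattern of input values we can therefore fix an injection from marked outputs to marked inputs. Tracing the $q$ marked outputs backwards gives $T'$.

To decide whether $s\in T\setminus B$ belongs to $T'$, follow the inverses of the injections forwards from $s$ until one is undefined or an output is reached. The possible runs are disjoint events, each indicated by a path function. For $s\in B$ we have $u'_s=0$, and $u_s$ is the function of a path without comparators. □

A *level* is a pair $e=(j,b)$, where $b$ is a positive value among $\xi^1_j,\ldots,\xi^S_j$. Let $N_e:=\{s:\xi^s_j\ge b\}$, and let $b_e$ be the difference between $b$ and the next smaller value in $\{0,\xi^1_j,\ldots,\xi^S_j\}$. Define
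$$\Delta_{e,i}:=\mathbf 1[\,|T\cap N_e|=i\,],\qquad U_e:=\sum_{i\ge1}\Delta_{e,i}.$$
Then $\max_{s\in T}\xi^s_j=\sum_{e=(j,b)}b_eU_e$.

Call $u_s$, $1-u_s$, $\Delta_{e,i}$ and the path functions *basic*. Introduce a variable $\pi[G]\ge0$ for each product $G$ of at most five basic functions. Impose $\pi[1]=1$ and a basis of the linear equations that hold among these products as functions of $T$. Then $\pi$ extends to a linear functional on their span. The formulation *Sorted* consists of these constraints and
$$x_j\ge\sum_{e=(j,b)}b_e\,\pi[U_e]\quad\forall j,\qquad z_s=\pi[1-u_s]\in\{0,1\}\quad\forall s.$$
If $G$ is a sum of products of at most three basic functions and $s\in N_e$, then
$$\pi[GU_e]-\pi[Gu_s]=\pi[GU_e(1-u_s)]\ge0. \tag{3}$$

**Proposition 2.** *Tree is a formulation of $X$ and Sorted is a formulation of $Q$. Both have size polynomial in $n$, $d$ and $S$.*

*Proof.* The sizes are clear. Given $v\in X$, declare the satisfied scenarios true. Pass $(v,1)$ down from the root, sending it to one true child at each OR gate, and set all other variables to zero. This solves (2). Given $x\in Q$, choose a set $T$ of $S-k$ satisfied scenarios and let $\pi$ be evaluation at $T$. Conversely, both formulations imply (1). For Sorted this follows from $\sum_su_s=S-k$ and (3) with $G=1$. □

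Tree can be written down in polynomial time. For Sorted we claim only the bound on its size.

### 2.1. Formulation Strength

**Proposition 3.** *Tree has gap at most $2\sqrt k+1$.*

*Proof.* Take $c\ge0$ and a point $(v,z)$ of the LP relaxation. Let $\zeta_s:=\min\{c^\top v':v'\ge0,\ Av'\ge\xi^s\}$.

We first show that at most $k$ scenarios have $\zeta_s>c^\top v$, which says that the quantile cuts of [22] hold. Otherwise, declare exactly these scenarios false and let $\zeta$ be the least of their values. By induction from the leaves, every false node satisfies $c^\top v^\nu\ge\zeta\lambda^\nu$. The root is false, so $c^\top v\ge\zeta$, a contradiction.

The point $(1+\sqrt k)v$ satisfies every scenario with $z_s\le\sqrt k/(1+\sqrt k)$. Since $\sum_sz_s\le k$, it violates at most $k+\sqrt k$ scenarios. If it violates $k+i$ with $i>0$, then at least $i$ of them have $\zeta_s\le c^\top v$. Adding minimizers for $i$ such scenarios gives a point of $X$ of cost at most $(1+2\sqrt k)c^\top v$. □

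The next proof alternates between single scenarios and sets found inside one $N_e$, as does the first step of the algorithm in [7].

**Proposition 4.** *For $A=I$, Sorted has gap at most $(34+8\ln k)k^{1/3}$.*

*Proof.* Give level $e=(j,b)$ the weight $c_e:=c_jb_e$. The cost $f(B)$ of satisfying a set $B$ of scenarios is the total weight of the levels for which $N_e$ meets $B$. As a function of $T$ we have $f=\sum_ec_eU_e$. By scaling $c$, it suffices to prove the bound on $\mathrm{IP}(c)$ when $\pi[f]\le1$.

For $G$ as in (3) with $\pi[G]>0$, let $B_\lambda(G):=\{s:\pi[Gu_s]>\lambda\pi[G]\}$. By (3),
$$\int_0^1f(B_\lambda(G))\,d\lambda\le\pi[Gf]/\pi[G]. \tag{4}$$

Put $\alpha:=2k^{1/3}$ and start from $B:=B_{1/\alpha}(1)$, which costs at most $\alpha$. The other scenarios have $z_s\ge1-1/\alpha$. Hence there are at most $2k$ of them, and at most $2k/\alpha$ of them still need to be satisfied. Call one of them *cheap* if $f(\{s\})\le8$.

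Pay for all levels whose $N_e$ contains more than $2k/\alpha$ cheap scenarios. By double counting this costs at most $8\alpha$. Levels whose $N_e$ meets the current set $B$ also count as paid.

While $q:=S-k-|B|>0$, we enlarge $B$ as follows. If the unpaid levels of some $s\notin B$ weigh at most $4\alpha/q$, add $s$. Suppose there is no such $s$, and take $u'$ from Proposition 1. Let
$$W:=\{s:\pi[u'_s]>0,\ \pi[u'_sf]\le2\pi[u'_s]\}.$$
Then $W\cap B=\emptyset$. Since $\sum_su'_s=q$, Markov's inequality gives $\sum_{s\in W}\pi[u'_s]\ge q/2$. Also, $\pi$ is nonnegative on $(u_s-u'_s)\Delta_{e,i}$, so
$$\sum_ec_e\sum_{s\in N_e}\sum_{i<\alpha}\pi[u'_s\Delta_{e,i}]\le\sum_ec_e\sum_{i<\alpha}i\,\pi[\Delta_{e,i}]\le\alpha.$$
If $\sum_{i<\alpha}\pi[u'_s\Delta_{e,i}]\ge\pi[u'_s]/2$ held for every $s\in W$ and every unpaid $e$ with $s\in N_e$, the left side would exceed $\frac q2\cdot\frac12\cdot\frac{4\alpha}q=\alpha$. So it fails for some such pair $s,e$. By averaging, there is $i\ge\alpha$ for which $G:=u'_s\Delta_{e,i}$ satisfies $\pi[G]>0$ and $\pi[Gf]\le4\pi[G]$.

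Now $\sum_{s'\in N_e}Gu_{s'}=iG$. Applying (3) to $Gu_{s'}$ gives
$$\sum_{s'\in N_e}f(\{s'\})\,\pi[Gu_{s'}]\le\sum_{s'\in N_e}\pi[Gu_{s'}f]\le4i\,\pi[G].$$
Since $e$ is unpaid, $N_e$ is disjoint from $B$. The cheap scenarios of $N_e$ therefore carry at least half of the mass $i\,\pi[G]$. Intersect the sets $B_\lambda(G)$ with these scenarios. The average size of the intersections is at least $\alpha/2$, and by (4) their average cost is at most $4$. So one of them is a nonempty set $B'$ with $f(B')\le8|B'|/\alpha$. It has $|B'|\le2k/\alpha$ because $e$ is unpaid. Add it to $B$.

Steps of the first kind cost at most $4\alpha(1+\ln k)$ in total. Steps of the second kind add at most $4k/\alpha$ scenarios, so they cost at most $32k/\alpha^2$. Adding the initial $9\alpha$ gives the result. □

### 2.2. Multi-Row Formulations

For $D\subset[d]$, let $Q^D$ be the set of $(x_D,z)$ with $z\in\{0,1\}^S$, $\sum_sz_s\le k$ and $x_D\ge(1-z_s)\xi^s_D$ for all $s$. Let $\mathcal D$ be a family of row groups that covers $[d]$. By Proposition 5 of [21], the LP relaxation of the extended formulation for $\mathcal D$ projects to
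$$H(\mathcal D):=\{(x,z):(x_D,z)\in\operatorname{conv}(Q^D)\ \ \forall D\in\mathcal D\}.$$
It is attached to $X$ through $x=Av$. For general $A$, no choice of $\mathcal D$ improves on the worst case of (1).

**Example 1.** *Let $S=d=k+1$, let the scenarios be the unit vectors, and let $A$ be a single column of ones. For $c=1$ we have $\mathrm{IP}(c)=1$, but $Av\in\operatorname{conv}(Q)$ for $v=1/(k+1)$. So every formulation of $Q$ attached through $x=Av$ has gap at least $k+1$.*

Appending zero scenarios lowers the risk level in this example, and in those below, without changing the gap.

**Proposition 5.** *Let $A=I$, and let $\mathcal D_r$ consist of all groups of at most $r$ rows.*

*(i) For all $k$ and $r$ there is an instance on which $H(\mathcal D_r)$ has gap at least $(k+1)/(8r)$.*

*(ii) For all $k$ and $d\ge2$ there is an instance on which every partition of $[d]$ into two or more groups has gap at least $(k+1)/8$.*

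*(iii) On every instance, $H(\mathcal D_r)$ has gap at most $7+16(k/r)\ln(4k)$.*

*Proof.* (i) We may assume $k+1>8r$. Split $S=k+1$ scenarios into $d=2r$ classes, each of size at least $(k+1)/(4r)$. Scenarios in class $j$ equal the $j$th unit vector. For unit costs, $\mathrm{IP}(c)=1$.

Set $x_j=1-z_s=4/(k+1)$ for all $j,s$, and fix $D$ with $|D|=r$. With probability $4/(k+1)$, set $x_D$ to ones and satisfy all classes in $D$. Otherwise set $x_D=0$ and satisfy none of them. The other classes hold at least $(k+1)/4$ scenarios, so we can also satisfy a random nonempty subset of those with marginals $4/(k+1)$. This is a random point of $Q^D$ with mean $(x_D,z)$. Hence $\mathrm{LP}(c)\le8r/(k+1)$.

(ii) Take the instance for $r=1$ and duplicate rows until there are $d$. Any nontrivial partition separates some copy of the first row from some copy of the second. Give these two rows cost $1$. Give all other rows cost $0$ and value $1$, and argue as in (i).

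(iii) Let $(x,z)\in H(\mathcal D_r)$. By increasing $x$ slightly and rescaling, assume that $x$ is the vector of ones and $c$ is a probability vector. The point $2x$ satisfies all scenarios outside $\Omega:=\{s:z_s>1/2\}$, and $|\Omega|\le2k$. With $M_s:=\max_j\xi^s_j$ we have $(1-z_s)M_s\le1$.

For $T\subset\Omega$ and $\tau\in[4k]$, let $\mu_\tau(T)$ be the $c$-probability of the rows $j$ in which some $s\in T$ has $\xi^s_j\ge\tau$. Let $\hat\mu_\tau(T)$ be the frequency of these rows among $r$ independent draws from $c$. Since $\mathbb E\exp(r\mu_\tau(T)/2-r\hat\mu_\tau(T))\le1$, the inequality
$$\mu_\tau(T)\le2\hat\mu_\tau(T)+4|T|\ln(4k)/r \tag{5}$$
fails with probability at most $(4k)^{-2|T|}$. Over all nonempty $T$ and all $\tau$, these probabilities sum to at most $4k(e^{1/(8k)}-1)<1$. Fix a sample for which (5) always holds, and let $D$ be its set of rows.

Write $(x_D,z)$ as the mean of a random point $(x',z')\in Q^D$, and let $T:=\{s\in\Omega:z'_s=0\}$. The expectations of $\sum_\tau\hat\mu_\tau(T)$ and $\sum_{s\in T}M_s$ are at most $1$ and $2k$. So in some outcome these quantities are at most $2$ and $4k$. Apply (5) to $\{s\in T:M_s\ge\tau\}$ and sum over $\tau$. Satisfying $T$ then costs at most
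$$1+\sum_\tau\mu_\tau(T)\le5+16(k/r)\ln(4k).$$
Adding $2x$ gives a point of $Q$, because $|\Omega\setminus T|\le k$. □

## 3. Limits of Compact Formulations

Let $k\ge2$, $S\ge k+\sqrt k$ and $J:=[k]\times[k^6]$. The hard instance has nonnegative variables $y_j$ and $w_{s,j}$ for $j\in J$ and $s\in[S]$. It has one row $y_j+w_{s,j}$ for each pair $(s,j)$. Scenario $s$ has right-hand side $1$ in the rows $(s,j)$, $j\in J$, and $0$ elsewhere. Thus
$$X=\{(y,w)\ge0:\ \text{at least }S-k\text{ scenarios }s\text{ have }y_j+w_{s,j}\ge1\text{ for all }j\in J\}. \tag{6}$$

**Theorem 6.** *There is an absolute constant $\kappa>0$ such that, for all $k\ge2$, $S\ge k+\sqrt k$ and $R\ge k$, every formulation of (6) of size at most $R$ has gap at least $\kappa\sqrt k/\ln^2R$.*

We fix the formulation first and then draw a random objective, as in [6, 16]. The objective selects $k$ variables $y_j$ and, for each, a random set of scenarios that force it to be paid. We then form a signed average of feasible points. Each selected variable equals $1$ when it is forced and is slightly negative otherwise, so it costs nothing on average. After adding a small multiple of a true distribution, this average turns out to be almost nonnegative on any $R$ fixed slack functions.

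The decompositions into subcubes below follow ideas from [9, 11]. The estimates in Section 3.1 are related to the corruption bound for set disjointness [18].

We may assume that $\sqrt k/\ln^2R$ exceeds a large absolute constant, since every gap is at least $1$. In particular, $k$ is large. For the rest of this section let
$$r:=\Big\lceil\frac{\ln R}{\ln k}\Big\rceil+1,\quad \ell:=\lceil5r\ln k\rceil,\quad L:=4\ell\ln k,\quad t:=\Big\lfloor\frac{\sqrt k}{7r}\Big\rfloor,\quad m:=\Big\lfloor\frac kt\Big\rfloor.$$
These satisfy
$$R\le k^{r-1},\qquad m\ge49r^2t,\qquad \frac tL\ge\frac{\sqrt k}{3024\ln^2R}\ge16. \tag{7}$$

Let $\Omega:=[t]\times[m]$, viewed as $t$ groups of $m$ elements. A *transversal* $T$ contains one element $T_u$ of each group $u$. The symbol $\mathbb E_T$ denotes the average over transversals. Put
$$\theta:=(1-1/m)^{-t}-1,\qquad \eta:=4t/m,$$
so that $\theta\le\eta/2$ and $\eta\le1/(4r)$. For transversals $N$ and $T$ define
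$$g_N(T):=\begin{cases}1&T\cap N\ne\emptyset\\-\theta&T\cap N=\emptyset,\end{cases}\qquad h_N(T):=\begin{cases}1&T\cap N\ne\emptyset\\\eta&T\cap N=\emptyset.\end{cases}$$
Then $\mathbb E_Tg_N=0$ and $\mathbb E_Th_N\le5t/m$. For indexed transversals $N_a$ we write $g_a$ and $h_a$.

### 3.1. Functions of the Satisfied Scenarios

**Lemma 7.** *Let $\phi$ be a real function on transversals and let $Z\subset\Omega$. Suppose that $|\phi|\le e^L$, $|Z|\le Lm$, $\mathbb E_T[|\phi|\,|T\cap Z|]\le L$ and*
$$\mathbb E_T\big[|\phi|\,\mathbf 1[F\subset T]\big]\le(2/m)^{|F|}\qquad\forall F\subset\Omega\setminus Z. \tag{8}$$
*Then a uniformly random transversal $N$ satisfies*
$$\mathbb P\big(N\cap Z=\emptyset\ \text{ and }\ |\mathbb E_T[\phi g_N]|>120L/m\big)\le6e^{-L}.$$

*Proof.* By splitting $\phi$ into its positive and negative parts, it suffices to treat $\phi\ge0$ with the constants $60$ and $3$. Let $\omega:=\mathbb E_T\phi$, which we may assume lies in $(0,1]$.

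Define $\chi_u:=(1-m\mathbf 1[T_u=N_u])/(m-1)$ if $T_u\notin Z$, and $\chi_u:=0$ otherwise. If $N\cap Z=\emptyset$, then
$$\prod_u(1+\chi_u)=(1-g_N)(1-1/m)^{|T\cap Z|},$$
which differs from $1-g_N$ by at most $2|T\cap Z|/m$. Hence, on this event,
$$|\mathbb E_T[\phi g_N]|\le\frac{2L}m+\Big|\sum_{\emptyset\ne V\subset[t]}\Phi_V\Big|,\qquad\Phi_V:=\mathbb E_T\Big[\phi\prod_{u\in V}\chi_u\Big]. \tag{9}$$
We bound the sum without conditioning on the event. Each $\Phi_V$ depends only on $(N_u)_{u\in V}$ and has mean zero in each of these variables. Since $|\chi_u|\le1/(m-1)+\mathbf 1[T_u=N_u\notin Z]$, condition (8) gives $|\Phi_V|\le(4/m)^{|V|}$.

*Terms with $|V|\ge2$.* For $q\ge2$, Rio's inequality [19] states that $\|Y+Y'\|_q^2\le\|Y\|_q^2+(q-1)\|Y'\|_q^2$ whenever $\mathbb E[Y'\mid Y]=0$. Separate the terms that contain the last group, condition on that group when estimating them, and use induction on $t$. This shows that any family with the above mean-zero property satisfies
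$$\Big\|\sum_V\Phi_V\Big\|_q^2\le\sum_V(q-1)^{|V|}\|\Phi_V\|_\infty^2.$$
With $q=L$ and $16L\le t\le m$ we obtain
$$\Big\|\sum_{|V|\ge2}\Phi_V\Big\|_L^2\le\sum_{i\ge2}\binom ti\Big(\frac{16L}{m^2}\Big)^i\le\Big(\frac{16L}m\Big)^2.$$
By Markov's inequality, this part exceeds $44L/m$ in absolute value with probability at most $e^{-L}$.

*Terms with $|V|=1$.* Let $\sigma(s):=\mathbb E_T[\phi\,\mathbf 1[s\in T]]$. The distribution with density $\phi/\omega$ has relative entropy at most $L+\ln(1/\omega)$ with respect to the uniform distribution. The relative entropies of its $t$ marginals sum to at most this number. For probability vectors, $\sum_s(\sqrt{p_s}-\sqrt{p'_s})^2$ is at most the relative entropy. Therefore
$$\sum_{s\in\Omega}\big(\sqrt{\sigma(s)}-\sqrt{\omega/m}\big)^2\le\omega(L+\ln(1/\omega))\le L+1.$$
Up to an additive constant, $\Phi_{\{u\}}$ equals $-\frac m{m-1}\sigma(N_u)\mathbf 1[N_u\notin Z]$. Using $\sigma(s)\le2/m$ for $s\notin Z$, we get
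$$\sum_u\operatorname{Var}\Phi_{\{u\}}\le\frac4m\Big(\sum_{s\notin Z}\big(\sigma(s)-\tfrac\omega m\big)^2+\frac{|Z|}{m^2}\Big)\le\frac4m\Big(\frac{6(L+1)}m+\frac Lm\Big)\le\frac{40L}{m^2}.$$
The variables $\Phi_{\{u\}}$ are independent, centered and bounded by $4/m$. By Bernstein's inequality, their sum exceeds $11L/m$ in absolute value with probability at most $2e^{-L}$. The result follows from (9), as $2+44+11\le60$. □

**Lemma 8.** *Let $\beta$ map transversals to $[0,1]$, and let $N_1,\ldots,N_j$, with $0\le j\le r$, be independent uniformly random transversals. Then*
$$\mathbb E\Big(\mathbb E_T\Big[\beta\Big(\prod_{a\le j}g_a+\frac{30L}t\prod_{a\le j}h_a\Big)\Big]\Big)^-\le3e^{-\ell}.$$

*Proof.* *Decomposition.* For each $U\subset[t]$ with $|U|\le\ell$ we split $\beta$ into pieces. Start with $\beta':=\beta$ and repeat the following while $\mathbb E_T\beta'>e^{-\ell}$. Among the partial transversals $H$ that meet every group in $U$, choose one that maximizes
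$$(m/2)^{|H|}\,\mathbb E_T[\beta'\,\mathbf 1[H\subset T]].$$
Write $\beta'\mathbf 1[H\subset T]=\mu\psi$ with $\mathbb E_T\psi=1$, and subtract this piece from $\beta'$.

The maximum is at least $2^{-|U|}e^{-\ell}\ge e^{-2\ell}$, by averaging, and it is at most $2^{-|H|}$. Hence $|H|\le3\ell$ and $\mu\ge e^{-2\ell}(2/m)^{3\ell}\ge k^{-3\ell}$. In particular $\psi\le k^{3\ell}$. Maximality gives
$$\mathbb E_T[\psi\,\mathbf 1[F\subset T]]\le(2/m)^{|F|}\qquad\forall F\subset\Omega\setminus H. \tag{10}$$
The weights $\mu$ sum to at most $1$, and the final remainder has mean at most $e^{-\ell}$. Nothing so far depends on the $N_a$.

*One piece.* Fix a piece, and let $\Omega'$ be the union of the groups that $H$ does not meet. For nonempty $Y\subset[j]$, say that $Y$ is *bad* if the sets $N_a$, $a\in Y$, avoid $H$, are pairwise disjoint within $\Omega'$, and satisfy
$$\Big|\mathbb E_T\Big[\psi\prod_{a\in Y}g_a\Big]\Big|>\frac{30L}t\eta^{|Y|}=\frac{120L}m\eta^{|Y|-1}.$$
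We claim that this has probability at most $6e^{-L}$.

Pick $b\in Y$ and condition on the other $N_a$. We may assume that they avoid $H$ and are pairwise disjoint within $\Omega'$. Set
$$\phi:=\psi\prod_{a\in Y\setminus\{b\}}\frac{g_a}\eta,\qquad Z:=H\cup\bigcup_{a\in Y\setminus\{b\}}(N_a\cap\Omega').$$
On the support of $\psi$ we have $|g_a|\le\theta+\sum_{s\in N_a\cap\Omega'}\mathbf 1[s\in T]$. Expand the product of these bounds. The elements in each term are distinct and lie in $Z\setminus H$. So for $F\subset\Omega\setminus Z$, inequality (10) gives
$$\mathbb E_T[|\phi|\,\mathbf 1[F\subset T]]\le\Big(\frac2m\Big)^{|F|}\Big(\frac{\theta+2t/m}\eta\Big)^{|Y|-1}\le\Big(\frac2m\Big)^{|F|}.$$
For $s\in N_a\cap\Omega'$ with $a\in Y\setminus\{b\}$, bound $|g_a|$ by $1$ and expand the other factors. This gives $\mathbb E_T[|\phi|\mathbf 1[s\in T]]\le2/(m\eta)=1/(2t)$. Therefore $\mathbb E_T[|\phi|\,|T\cap Z|]\le3\ell+r\le L$. Also $|Z|\le3\ell+rt\le Lm$ and $|\phi|\le k^{3\ell+r}\le e^L$. If $Y$ is bad then $N_b$ avoids $Z$, so Lemma 7 proves the claim.

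*Conclusion.* Let $U^*$ be the set of groups in which two of the $N_a$ coincide. By (7),
$$\mathbb P(|U^*|>\ell)\le(tr^2/m)^\ell\le e^{-\ell}.$$
If $|U^*|\le\ell$, use the decomposition for $U^*$. For a piece of it, let $Y$ index the $N_a$ that avoid $H$. These are pairwise disjoint within $\Omega'$, and all other indices have $g_a=h_a=1$ on the support of $\psi$. Since $h_a\ge\eta$, the piece contributes a nonnegative amount unless $Y$ is bad.

The expression that multiplies $\beta$ is always at least $-1$. There are at most $k^\ell$ sets $U$ and $2^r$ sets $Y$. Hence the expected negative part is at most
$$e^{-\ell}+e^{-\ell}+k^\ell\,2^r\,6e^{-L}\le3e^{-\ell}.\qquad\square$$

### 3.2. Functions of the Selected Variables

Choose $j_a\in\{a\}\times[k^6]$ uniformly and independently for $a\in[k]$, and let $P:=\{j_1,\ldots,j_k\}$. Define
$$\mathcal Y_P:=\{y\in\mathbb R^J:\ |y_j|\le1\ \text{for }j\in P,\ \ y_j=1/2\ \text{for }j\notin P\}.$$
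We identify a function on $\{0,1\}^J$ with its multilinear extension $f=\sum_F\hat f(F)\prod_{j\in F}(2y_j-1)$. On $\mathcal Y_P$ the term for $F$ vanishes unless $F\subset P$, and it is at most $3^{|F|}|\hat f(F)|$ in absolute value.

A *pattern* $C=(C_1,C_0)$ is a pair of disjoint subsets of $[k]$ with $|C_1|+|C_0|\le r$. Its polynomial is
$$\Pi_C(y):=\prod_{a\in C_1}y_{j_a}\prod_{a\in C_0}(1-y_{j_a}).$$

**Lemma 9.** *Let $f:\{0,1\}^J\to[0,1]$. For each $P$ we can write $f=\rho+\sum_C\Pi_Cf_C$ so that:*

*(a) $f_C$ does not depend on $y_{j_a}$ for $a\in C_1\cup C_0$;*

*(b) $0\le f_C(y)\le2$ and $f_C(y)\le5f_C(y')$ for all $y,y'\in\mathcal Y_P$;*

*(c) $\rho\ge0$ on $[0,1]^J$, and $\mathbb E_P\max_{\mathcal Y_P}|\rho|\le3k^{-r-1}$.*

*Proof.* Let $f'$ be obtained from $f$ by fixing some variables, and let $\mu$ be its mean. Call $f'$ *light* if $\mu\le e^{-3k}$. Call a nonempty set $F$ *large* for $f'$ if $|\hat f'(F)|>(6k)^{-|F|}\mu$.

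The hypercontractive inequality [14, Chapter 9] states that $\sum_F\varepsilon^{|F|}\hat f'(F)^2\le\|f'\|_{1+\varepsilon}^2$ for $\varepsilon\in[0,1]$. Take $\varepsilon=1/(3k)$. If $f'$ is not light, the right side is at most $\mu^{2/(1+\varepsilon)}\le e^2\mu^2$. So $f'$ has at most $e^2(108k^3)^i\le(800k^3)^i$ large sets of size $i$.

Build a decision tree. At a node whose function is not light and has a large set contained in $P$, branch on all variables of the first such set in a fixed order. Otherwise stop.

A leaf that fixes $i$ variables is described by a sequence of disjoint large sets and values for their variables. Ignoring the requirement that the sets lie in $P$, there are at most $2^i\cdot2^i\cdot(800k^3)^i$ such sequences. Each lies in $P$ with probability at most $k^{-6i}$. Hence the probability that some leaf fixes more than $r$ variables is at most
$$\sum_{i>r}(3200/k^3)^i\le k^{-2r-2}.$$

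If that happens, let $\rho:=f$ and $f_C:=0$ for all $C$. By Cauchy–Schwarz,
$$\max_{\mathcal Y_P}|f|^2\le(1+9k^{-6})^k\sum_{F\subset P}k^{6|F|}\hat f(F)^2,$$
and by Parseval's identity the right side has expectation at most $2$. A second application of Cauchy–Schwarz shows that this case contributes at most $\sqrt2\,k^{-r-1}$ to (c).

Otherwise, $f$ is the sum over the leaves of a pattern polynomial times the function at the leaf. Put the light leaves into $\rho$. On $\mathcal Y_P$ their functions are at most $4^ke^{-3k}$ in absolute value, and the absolute values of the pattern polynomials sum to at most $3^r$. So $|\rho|\le(12e^{-3})^k\le k^{-r-1}$.

The remaining leaves define the $f_C$, with $f_C:=0$ for all other patterns. Such a leaf has no large set in $P$. So on $\mathcal Y_P$ its function differs from its mean $\mu$ by at most $((1+\frac1{2k})^k-1)\mu\le\frac23\mu$, which gives (b). □

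### 3.3. Proof of Theorem 6

*The objective.* Partition the scenarios into a set $\Omega_0$ of size $S-k-t$, a copy of $\Omega$, and the rest $\Omega_1$. This is possible because $t\le\sqrt k$ and $tm\le k$. Draw $P$ and, independently, uniform transversals $N_1,\ldots,N_k$. Give cost $1$ to each $y_{j_a}$ and to each $w_{s,j_a}$ with $s\in N_a\cup\Omega_1$. All other costs are $0$.

A feasible point satisfies a set $B$ of $t$ scenarios outside $\Omega_0$. It pays at least $1$ for each $a$ such that $B$ meets $N_a\cup\Omega_1$. If $B$ meets $\Omega_1$, it pays at least $k$. A fixed $B\subset\Omega$ of size $t$ meets each $N_a$ independently with probability at least $1-e^{-t/m}\ge t/(2m)$. By the Chernoff bound, it meets fewer than $kt/(4m)$ of them with probability at most $e^{-kt/(16m)}\le e^{-t^2/16}$. There are at most $k^t$ such sets $B$, and $t\ge32\ln k$ by (7). So with probability at least $1/2$,
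$$\mathrm{IP}(c)\ge kt/(4m). \tag{11}$$

*The slacks.* For a transversal $T$ and $y\in\{0,1\}^J$, let $w_{s,j}:=1-y_j$ for $s\in T\cup\Omega_0$ and $w_{s,j}:=0$ otherwise. This is a point of $X$ of cost
$$\Gamma(T,y)=\sum_{a\in[k]}\big(y_{j_a}+(1-y_{j_a})\,|T\cap N_a|\big)\le kt.$$
Fix an extension of each such point to the auxiliary variables of the formulation. Let $f_i(T,y)$ be the slack of the $i$th inequality at this extension. Discard the slacks that vanish identically, and scale the others to have maximum $1$. These functions do not depend on $c$.

If $\mathrm{LP}(c)>0$, LP duality gives multipliers $\lambda_i\ge0$ with
$$\Gamma-\mathrm{LP}(c)=\sum_i\lambda_if_i. \tag{12}$$
Evaluating at a maximizer of $f_i$ shows that $\lambda_i\le kt$.

*The signed average.* Let $y^g(T)$ and $y^h(T)$ be the points of $\mathcal Y_P$ whose coordinates $j_a$ equal $g_a(T)$ and $h_a(T)$ respectively. Put $p:=300L/t$. Extending functions multilinearly in $y$, define the linear functional
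$$\Lambda f:=\mathbb E_T\big[f(T,y^g(T))+p\,f(T,y^h(T))\big].$$
Both $1-g_a$ and $1-h_a$ vanish when $T$ meets $N_a$. Therefore
$$\Lambda1=1+p,\qquad\Lambda\Gamma=\sum_a\big(\mathbb E_Tg_a+p\,\mathbb E_Th_a\big)\le1500Lk/m. \tag{13}$$

Now let $f$ be one of the $f_i$. Apply Lemma 9 to $f(T,\cdot)$ for each $T$, and set
$$\beta_C(T):=f_C(T,y^g(T))\prod_{a\in C_0}(1-g_a(T)).$$
By (b), $0\le\beta_C\le2(1+\theta)^r\le3$. By (a), $\beta_C$ does not depend on $N_a$ for $a\in C_1$.

We have $1-g_a=\frac{1+\theta}{1-\eta}(1-h_a)$ and $\big(\frac{1+\theta}{1-\eta}\big)^r\le2$. Together with (b), this gives
$$\beta_C\prod_{a\in C_1}h_a\le10\,\Pi_C(y^h)\,f_C(T,y^h).$$
Since $y^h\in[0,1]^J$, the remainder $\rho$ is nonnegative there, and we conclude that
$$\Lambda f\ge\sum_C\mathbb E_T\Big[\beta_C\Big(\prod_{a\in C_1}g_a+\frac{30L}t\prod_{a\in C_1}h_a\Big)\Big]-\mathbb E_T\max_{\mathcal Y_P}|\rho(T,\cdot)|.$$
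For each $C$, condition on $P$ and on the $N_a$ with $a\notin C_1$, and apply Lemma 8 to $\beta_C/3$. There are at most $(2k+1)^r$ patterns, and $e^{-\ell}\le k^{-5r}$. With (c), we obtain
$$\mathbb E(\Lambda f)^-\le9(2k+1)^re^{-\ell}+3k^{-r-1}\le4k^{-r-1}.$$

*The gap.* Since $R\le k^{r-1}$, Markov's inequality gives $\sum_i(\Lambda f_i)^-\le1/k$ with probability at least $1-4/k$. Fix an objective for which both this and (11) hold. If $\mathrm{LP}(c)\le0$, the gap is infinite. Otherwise, apply $\Lambda$ to (12) and use (13):
$$\mathrm{LP}(c)\le(1+p)\,\mathrm{LP}(c)\le\frac{1500Lk}m+kt\cdot\frac1k\le\frac{1501Lk}m.$$
By (11) the gap is at least $t/(6004L)$, and (7) completes the proof. □

The instance (6) has $n,d\le(S+1)k^7$, so Theorem 6 and Proposition 3 combine as follows.

**Corollary 10.** *Fix $\delta\in(0,1)$ and let $S\to\infty$. Every scheme that assigns to each instance a formulation of size polynomial in $n$, $d$ and $S$ has worst-case gap $\Omega(\sqrt k/\log^2k)$. Tree is such a scheme, with gap at most $2\sqrt k+1$.*

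For the objectives used in the proof, $\mathrm{IP}(c)$ is the smallest union of $t$ out of $k+t$ given sets. For fixed $\varepsilon>0$, this can be approximated within $O(k^{1/4+\varepsilon})$ in polynomial time [7]. On these objectives, then, an algorithm that sees the costs does polynomially better than any compact linear formulation.

## 4. Future Work

A factor of order $\log^2k$ remains in Corollary 10. The best exponent for $A=I$ is open: Proposition 4 shows that it is at most $1/3$, and we prove no lower bound for arbitrary formulations in that case. Theorem 6 does not cover semidefinite formulations or cuts generated for a given objective. Finally, Tree and Sorted are too large for direct computation. Example 1 and Proposition 3 suggest looking for smaller formulations that, like Tree, place disjunctions over scenarios on the variables $v$ rather than on $Av$.
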